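# Tight but not roundable: a limit on general-purpose heuristics for 0-1 programming

Claude

*Autonomous unpublished manuscript*

**Abstract** Call a 0-1 minimization problem *$g$-tight* if, for every nonnegative objective, its integer optimum is at most $g$ times its linear programming optimum. A 1-tight problem can be solved by linear programming. We show that this guarantee collapses as soon as $g>1$. For all fixed $\epsilon,\delta\in(0,1)$, unless $\mathcal{NP}$ has randomized quasi-polynomial-time algorithms, no polynomial-time heuristic comes within a factor $2^{(\log M)^{1-\delta}}$ of the optimum on all $(1+\epsilon)$-tight pure 0-1 programs of encoding length $M$. The same holds for mixed programs, with costs on the binary variables only, that stay $(1+\epsilon)$-tight throughout any dive. For heuristics that see the relaxation only through polynomially many calls to a linear optimization oracle, we prove an unconditional lower bound of order $n/\log^5 n$ for $n$ variables. A simple dive achieves the factor $n$.

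**Keywords** Integer programming · Rounding heuristic · Integrality gap · Hardness of approximation

This paper concerns the quality of the solutions that a general-purpose heuristic can guarantee for problems of the form

$$\min\ \mathbf c^\top\mathbf x \tag{1}$$

$$\text{s.t. } \mathbf A\mathbf x\ge\mathbf b, \tag{2}$$

$$\mathbf x\in\{0,1\}^n, \tag{3}$$

where the data are rational, $\mathbf c\ge\mathbf 0$, and $\mathbf A$ may have entries of either sign. Write $P$ for the set of $\mathbf x\in[0,1]^n$ satisfying (2), which we assume nonempty, and $S=P\cap\{0,1\}^n$ for the set of feasible solutions.

Many heuristics solve the linear programming (LP) relaxation and then work their way toward $S$. Examples are pivot-and-complement (Balas and Martin 1980), the feasibility pump (Fischetti et al. 2005), and the Pivot, Cut, and Dive method of Eckstein and Nediak (2007). The last of these measures fractionality by a concave merit function, and monitors the "objective sacrifice" made in reducing it. Some sacrifice is forced by the formulation, and the rest is due to the heuristic. One would like a heuristic that sacrifices little whenever the formulation is good.

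A small gap for one objective is too weak a notion of a good formulation, since any hard feasibility problem can be given a constant objective. We therefore call $P$ *$g$-tight* if

$$\min_{\mathbf x\in S}\mathbf c^\top\mathbf x\ \le\ g\min_{\mathbf x\in P}\mathbf c^\top\mathbf x\qquad\text{for every }\mathbf c\ge\mathbf 0. \tag{4}$$

Equivalently, for each $\mathbf x\in P$ there is a random $\mathbf Z\in S$ with $\mathrm E\,\mathbf Z\le g\mathbf x$; see Goemans (1995) and Carr and Vempala (2002). Our question is whether some polynomial-time heuristic rounds every $g$-tight problem with a loss depending only on $g$, or perhaps on $g$ and a power of the logarithm of the problem size.

There are reasons to hope so. Raghavendra and Steurer (2009) give a single rounding scheme that attains the semidefinite integrality gap of any constraint satisfaction problem. Bansal (2010) turns any bound on hereditary discrepancy into an algorithm, losing only a logarithmic factor. Closest to our setting, Carr et al. (2023) show that (4) alone suffices to find a feasible solution in polynomial time. Their fractional decomposition tree guarantees a factor of at most $g^n$.

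The negative results known to us concern weaker hypotheses. Feige and Jozeph (2015) show that estimating an optimal value can be easier than finding a good solution, provided some total $\mathcal{NP}$ search problem is intractable. There, each instance comes with a single objective. For maximization, Feige and Kilian (1998) show that large stable sets are hard to find in $n^\delta$-colorable graphs. The edge formulation of such a graph has a gap of at most $n^\delta$ for all weights, but this bound grows with $n$.

We answer the question negatively for every fixed $g>1$. Unless $\mathcal{NP}$ has randomized quasi-polynomial-time algorithms, the loss on problems of encoding length $M$ cannot be held to $2^{(\log M)^{1-\delta}}$ for any fixed $\delta>0$. In particular, no method can replace the bound of Carr et al. by a function of $g$ times a power of $\log M$. If the heuristic sees $P$ only through polynomially many calls to an optimization oracle, the loss is nearly linear in $n$, and no complexity assumption is needed.

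Our instances contain a long chain of *levels* of feasible solutions, each slightly more expensive than the one before. Only the last level is easy to find. The others encode the unique satisfying assignment of a Boolean formula. We show that each LP point at a level splits into two parts. One is essentially a mixture of feasible solutions at that level. The other is spread so evenly that it nearly dominates a mixture of feasible solutions at the next level. The integrality gap thus pays for one step of the chain, while a heuristic that cannot satisfy the formula pays for all of them.

Several ingredients are borrowed. We use the relaxations of Sherali and Adams (1990), and condition them as in Barak et al. (2011). Self-correction of polynomials goes back to Beaver and Feigenbaum (1990), and was applied to locally consistent distributions by Kalai et al. (2014). Our hashing step is the calculation behind the leftover hash lemma (Impagliazzo et al. 1989). Hiding a good solution in the encoding of a unique satisfying assignment is an idea of Dobzinski and Vondrák (2012). The chain of levels, which secures (4) for all objectives at once, appears to be new.

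Section 1 constructs the instances and proves that they are tight. Section 2 draws the consequences for heuristics, and Sect. 3 treats the oracle model.

## 1 Mathematical structure of the instances

The construction takes a 3-CNF formula $\Phi$ of size $m\ge2$, an integer $q\ge2$, and a rational $\epsilon\in(0,1]$. Throughout this section, $\theta=1/\lceil10/\epsilon\rceil$. Logarithms written $\log$ are to base 2.

### 1.1 Encoding the formula

Let $d=\lceil\log m\rceil$ and $Q=d+1$. Let $F$ be the smallest field of characteristic two with at least $d+2$ elements, and fix distinct elements $e_0=0,e_1,\dots,e_Q$ of $F$. Put $V=F^d$, and identify the variables of $\Phi$ with distinct points of $\{0,1\}^d\subseteq V$. We impose the following *checks* on a function $z:V\to F$:

1. At each variable of $\Phi$, the value of $z$ is 0 or 1. At every other point of $\{0,1\}^d$ it is 0. Each clause of $\Phi$ is satisfied.
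2. For each $v\in V$ and coordinate $i$, we have $z(v)=(1-v_i)z(v')+v_iz(v'')$, where $v'$ and $v''$ are $v$ with coordinate $i$ set to 0 and 1, respectively.
3. For each $v,u\in V$, the values $z(v+e_iu)$, $i=0,\dots,Q$, are the values at $e_0,\dots,e_Q$ of a univariate polynomial of degree at most $d$.

Each check involves at most $Q+1$ points. A function passing all checks is a *certificate*. The first two groups force $z$ to be the multilinear extension of a satisfying assignment, and every such extension passes the third group. Certificates therefore correspond one-to-one with satisfying assignments.

The third group supplies the following property. Given $v$, draw $u\in V$ uniformly and set $w_i=v+e_iu$ for $i=1,\dots,Q$.

**(C)** Each $w_i$ is uniform on $V$. Two assignments to $\{v,w_1,\dots,w_Q\}$ that violate no check and agree at $w_1,\dots,w_Q$ also agree at $v$.

### 1.2 Local systems and a merit function

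A *partial assignment* $a$ maps a subset of $V$ to $F$, and $|a|$ is the size of that subset. We write $z_W$ for the restriction of $z$ to $W$. A *local system of order $r$* assigns a number $\rho[a]\ge0$ to each $a$ with $|a|\le r$, such that $\rho[a]=0$ whenever $a$ violates a check, and

$$\rho[a]=\sum_{s\in F}\rho[a\cup(v\mapsto s)]\qquad\text{for }|a|<r,\ v\in V. \tag{5}$$

A union of conflicting assignments always has value zero. The *mass* of $\rho$ is $|\rho|=\rho[\emptyset]$. By (5), the values of all assignments to any one set of at most $r$ points sum to $|\rho|$.

Each certificate $z$ gives a local system $\chi_z$, with $\chi_z[a]=1$ if $z$ extends $a$, and $\chi_z[a]=0$ otherwise. For any $\rho$ and $a$, the formula $\rho^a[a']=\rho[a\cup a']$ defines a local system $\rho^a$ of order $r-|a|$ and mass $\rho[a]$.

We measure the fractionality of $\rho$ by the concave merit function

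$$\psi(\rho)=\frac1{|V|}\sum_{v\in V}\Big(|\rho|-\max_{s\in F}\rho[v\mapsto s]\Big).$$

A *rounding* of $\rho$ is a function that picks a maximizing $s$ at every $v$. Let $\tau=1/(2Q(Q+1))$, and call $\rho$ *decisive* if $|\rho|>0$ and $\psi(\rho)\le\tau|\rho|$.

**Lemma 1.1** *Every rounding of a decisive local system of order at least $Q+1$ is a certificate.*

*Proof* Scale $\rho$ to mass one, let $z$ be a rounding, and put $\operatorname{err}(v)=1-\rho[v\mapsto z(v)]$. The average of $\operatorname{err}$ is at most $\tau$.

Fix $v$. By (C), some choice of $w_1,\dots,w_Q$ has $\sum_i\operatorname{err}(w_i)\le Q\tau$. The assignments to $\{v,w_1,\dots,w_Q\}$ that agree with $z$ at every $w_i$ then have total value at least $1-Q\tau$. Those with positive value all agree at $v$, again by (C). Hence $\operatorname{err}(v)\le Q\tau$ for every $v$.

The restriction of $z$ to the points of any check therefore has value at least $1-(Q+1)Q\tau=1/2$. It follows that $z$ passes that check. □

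**Lemma 1.2** *Let $z$ be a certificate and $\rho$ a local system of order $r$. If $|a|\le r-Q$ and $a$ disagrees with $z$ at some point, then*

$$\frac1{|V|}\sum_{w\in V}\rho[a\cup(w\mapsto z(w))]\le\Big(1-\frac1Q\Big)\rho[a].$$

*Proof* Let $a$ disagree with $z$ at $v$, and draw $w_1,\dots,w_Q$ as in (C). Every extension of $a$ to these points that has positive value disagrees with $z$ at some $w_i$. Thus

$$\rho[a]\le\sum_{i=1}^Q\big(\rho[a]-\rho[a\cup(w_i\mapsto z(w_i))]\big).$$

Taking expectations gives the claim. □

We need one more family of linear inequalities. Call a local system of order $r$ *regular* if

$$\rho[a_U]\ \ge\ \rho[a_W]-\sum_{u\in U}\big(\rho[a_W]-\rho[a_{W\cup\{u\}}]\big) \tag{6}$$

whenever $|W|<r$, $|U|\le r$, and $a$ is an assignment to $W\cup U$. Each $\chi_z$ is regular, because the right side of (6) is then positive only if $z$ extends $a$, in which case both sides equal one. Sums of regular systems are regular.

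### 1.3 Parameters and hashing

Let $L$ be the least integer with $(1+\theta)^L\ge2q$, and set

$$\eta=\frac1{8q}\Big(\frac{\theta^2}4\Big)^L,\qquad N=\Big\lceil\frac1\tau\ln\frac{4q}{\theta^2\eta}\Big\rceil .$$

Identify $F^N$ with a field $E$ of the same cardinality, and note that $|E|\ge2^N\ge4q/(\theta^2\eta)$. The variables that carry cost will be indexed by

$$\mathcal B=V^N\times E\times E,\qquad B=|\mathcal B|.$$

Each level $j=0,\dots,L$ has a *density* $p_j$ and an integer *deletion budget* $K_j$, defined by

$$p_L=1,\qquad p_j=\frac1{|E|}\Big\lceil\frac{|E|\,p_{j+1}}{1+\theta}\Big\rceil,\qquad K_j=\lceil\eta B\rceil\Big(\frac4{\theta^2}\Big)^j .$$

The recursion gives $(1+\theta)^{-L}\le p_j\le1$ and $p_0\le(1+\theta)^{-L}+2/(\theta|E|)$. Since $\eta B\ge1$, we obtain

$$p_{j+1}\le(1+\theta)p_j,\qquad p_j\ge\frac1{4q},\qquad p_0\le\frac1q,\qquad K_L\le\frac B{4q}. \tag{7}$$

Finally, put

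$$\lambda=\frac{\theta^2}{2B+1},\qquad t=\Big\lceil Q\ln\frac{|V|}\lambda\Big\rceil,\qquad r=t+N+Q+1.$$

Fix sets $I_j\subseteq E$ of size $p_j|E|$. For a *shift* $\sigma\in E$ and an index $b=(T,\xi,\zeta)\in\mathcal B$, define the linear function

$$f_b^{j,\sigma}(\rho)=\sum_{s\in F^N:\ \xi s+\zeta+\sigma\in I_j}\rho[T\mapsto s].$$

Here $T\mapsto s$ assigns the $i$th entry of $s$ to the $i$th point of $T$. Clearly $0\le f^{j,\sigma}_b(\rho)\le|\rho|$.

For a certificate $z$, the numbers $f_b^{j,\sigma}(\chi_z)$ form the incidence vector of a set $H_{j,\sigma}(z)\subseteq\mathcal B$. Averaging over $\zeta$, or over a uniformly random $\sigma$, shows that

$$|H_{j,\sigma}(z)|=p_jB,\qquad \Pr_\sigma\,[\,b\in H_{j,\sigma}(z)\,]=p_j\quad\text{for every }b. \tag{8}$$

Call a local system of order at least $N$ *diffuse* if it has positive mass and no $\rho^a$ with $|a|<N$ is decisive. A diffuse system spreads its weight over almost all of $\mathcal B$, even after a limited amount is deleted.

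**Lemma 1.3** *Let $\rho$ be diffuse, fix $j$ and $\sigma$, and let the numbers $h_b\ge0$ satisfy $\sum_bh_b\le K_j|\rho|$. Then there is a set $X\subseteq\mathcal B$ with $|X|\le2K_j/(\theta p_j)$ such that*

$$f_b^{j,\sigma}(\rho)-h_b\ge(1-2\theta)p_j|\rho|\qquad\text{for all }b\notin X.$$

*Proof* Scale $\rho$ to mass one. For $|a|<N$, the system $\rho^a$ is not decisive, so

$$\frac1{|V|}\sum_{v\in V}\sum_{s\in F}\rho[a\cup(v\mapsto s)]^2\le\rho[a]\big(\rho[a]-\psi(\rho^a)\big)\le(1-\tau)\rho[a]^2 .$$

Draw the points of $T$ independently and uniformly. Applying this inequality $N$ times gives $\mathrm E_T\sum_s\rho[T\mapsto s]^2\le(1-\tau)^N$.

For fixed $T$ and uniform $\xi,\zeta$, the elements $\xi s+\zeta+\sigma$, $s\in E$, are uniform and pairwise independent. Thus $f_b^{j,\sigma}(\rho)$ has mean $p_j$ and variance at most $p_j\sum_s\rho[T\mapsto s]^2$. By Chebyshev's inequality, the fraction of indices $b$ with $f_b^{j,\sigma}(\rho)<(1-\theta)p_j$ is at most

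$$\frac{(1-\tau)^N}{\theta^2p_j}\le\frac{4q\,e^{-\tau N}}{\theta^2}\le\eta .$$

Let $X$ consist of these indices and those with $h_b>\theta p_j$. Then $|X|\le\eta B+K_j/(\theta p_j)\le2K_j/(\theta p_j)$. □

### 1.4 Combining the levels in a pure 0-1 program

For each $j<L$ and $\sigma\in E$, we introduce a *block* of variables. It consists of vectors $\mu$ and $\gamma^b$, $b\in\mathcal B$, indexed by the partial assignments with $|a|\le r$. Its constraints are as follows:

- For every $b$, both $\gamma^b$ and $\mu-\gamma^b$ are regular local systems of order $r$. Consequently, so is $\mu$.
- For every $a$, we have $\sum_b\gamma^b[a]\le K_j\,\mu[a]$.

The *mass* of the block is $|\mu|$, and its *output* at $b$ is $f_b^{j,\sigma}(\mu-\gamma^b)$. One may think of $\gamma^b$ as the part of $\mu$ on which index $b$ is deleted.

Level $L$ has a single block, which does not involve $\Phi$. It consists of scalars $\mu$ and $\gamma^b$ with $0\le\gamma^b\le\mu$ and $\sum_b\gamma^b\le K_L\mu$. Its mass is $\mu$, and its output at $b$ is $\mu-\gamma^b$.

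Let $\mathbf y^j$ list the variables of all blocks at level $j$, and let $m_j$ be the total mass of these blocks. We require $\sum_jm_j=1$, as in the disjunctive formulations of Balas (1979). The variables of our program are

$$\mathbf x^j=\mathbf y^j+(m_0+\dots+m_{j-1})\mathbf 1,\qquad j=0,\dots,L, \tag{9}$$

together with variables $x_b$, $b\in\mathcal B$, each constrained to equal the sum of all block outputs at $b$.

The linear map (9) is triangular, so it can be solved for $\mathbf y^0,\dots,\mathbf y^L$ in turn. Substitution turns every constraint above into a linear constraint on $\mathbf x$ alone. Let $P$ be the resulting polytope, and take $\sum_bx_b$ as the objective.

All block constraints are homogeneous, and a block of mass zero vanishes. Every point of $P$ is therefore a convex combination of *elementary* points, in which one block has mass one and the others vanish. An elementary point at level $j$ has

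$$\mathbf x^i=\mathbf 0\ \ (i<j),\qquad\mathbf x^j=\mathbf y^j,\qquad\mathbf x^i=\mathbf 1\ \ (i>j). \tag{10}$$

In particular, $P$ lies in the unit cube.

Given a certificate $z$ and a set $Y\subseteq\mathcal B$ with $|Y|\le K_j$, define an elementary point $\mathbf v(j,\sigma,Y)$ as follows. In block $(j,\sigma)$, take $\mu=\chi_z$, with $\gamma^b=\chi_z$ for $b\in Y$ and $\gamma^b=0$ otherwise. For $j=L$, use the single block, with the scalar 1 in place of $\chi_z$. The result is a 0-1 point of $P$, and it has $x_b=1$ exactly for $b\in H_{j,\sigma}(z)\setminus Y$.

### 1.5 Tightness

**Proposition 1.4** *Suppose $\Phi$ has exactly one satisfying assignment. Then for every $\mathbf x\in P$ there is a random 0-1 point $\mathbf Z\in P$ with $\mathrm E\,\mathbf Z\le(1+\epsilon)\mathbf x$.*

*Proof* The property is preserved by convex combinations, so we may assume that $\mathbf x$ is elementary. For integer $K$, the polytope $\{\mathbf h\in[0,1]^{\mathcal B}:\sum_bh_b\le K\}$ has 0-1 vertices. This settles level $L$.

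Let $\mathbf x$ come from block $(j,\sigma)$ with $j<L$. Write $f_b=f_b^{j,\sigma}$, and let $z$ be the unique certificate. We split the block in two, and cover each part by weighted 0-1 points.

*Step 1: splitting the block.* For $W\subseteq V$ with $|W|\le t$, let

$$\Delta(W)=\sum_{u\in V}\ \sum_{s\ne z(u)}\mu[z_W\cup(u\mapsto s)].$$

We have $\Delta(\emptyset)\le|V|$. If $|W|<t$, applying Lemma 1.2 to each term shows that some $w$ satisfies $\Delta(W\cup\{w\})\le(1-1/Q)\Delta(W)$. After $t$ such choices we reach a set $W$ with $|W|\le t$ and $\Delta(W)\le\lambda$.

Let $\rho$ be any of $\mu$, $\gamma^b$ and $\mu-\gamma^b$. It is regular and lies entrywise between 0 and $\mu$. By (5) and (6), $\rho[z_U]\ge\rho[z_W]-\lambda$ for all $|U|\le r$. Hence

$$\rho[z_W]\ge\lambda/\theta\quad\Longrightarrow\quad\rho[z_U]\ge(1-\theta)\rho[z_W]\quad\text{for all }|U|\le r. \tag{11}$$

Put $\beta=\mu[z_W]$. Split each output as $x_b=x_b'+x_b''$, where

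$$x_b'=f_b\big((\mu-\gamma^b)^{z_W}\big),\qquad x_b''=\sum_{a\in F^W,\ a\ne z_W}f_b\big((\mu-\gamma^b)^a\big).$$

Both parts are nonnegative.

*Step 2: the part that agrees with $z$ on $W$.* Skip this step if $\beta=0$. The numbers $\gamma^b[z_W]/\beta$ lie in $[0,1]$ and sum to at most $K_j$. They are therefore the inclusion probabilities of a random set $Y$ with $|Y|\le K_j$. Give each point $\mathbf v(j,\sigma,Y)$ the weight $\beta\Pr[Y]$.

Consider the sure event, the events $b\in Y$, and the events $b\notin Y$. Their weights are $\mu[z_W]$, $\gamma^b[z_W]$ and $(\mu-\gamma^b)[z_W]$, respectively. For each of these $2B+1$ events whose weight is below $\lambda/\theta$, discard all the points in it. The weight lost is at most $(2B+1)\lambda/\theta=\theta$. Let $\mathbf u'$ be the weighted sum of the remaining points.

At level $j$, the vector $\mathbf u'$ vanishes outside block $(j,\sigma)$. Within the block, consider a coordinate $\rho[a]$, where $\rho$ is $\mu$ or some $\gamma^b$. The entry of $\mathbf u'$ there is zero unless $a$ is a restriction of $z$ and $\rho[z_W]\ge\lambda/\theta$. In that case it is at most $\rho[z_W]$, and so at most $\rho[a]/(1-\theta)$ by (11).

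Similarly, for $b=(T,\xi,\zeta)$, the entry $u_b'$ is zero unless $b\in H_{j,\sigma}(z)$ and $(\mu-\gamma^b)[z_W]\ge\lambda/\theta$. In that case, (11) gives

$$(1-\theta)u_b'\le(1-\theta)(\mu-\gamma^b)[z_W]\le(\mu-\gamma^b)[z_{W\cup T}]\le x_b'.$$

*Step 3: the remaining part.* Skip this step if $\beta=1$. The system $\nu=\sum_{a\in F^W,\,a\ne z_W}\mu^a$ has mass $1-\beta$ and order at least $N+Q+1$.

We claim that $\nu$ is diffuse. Suppose that $\nu^{a'}$ is decisive for some $|a'|<N$. By Lemma 1.1 and uniqueness, its rounding is $z$. Apply Lemma 1.2 to $\mu$ and each $a\cup a'$ with $a\in F^W$, $a\ne z_W$, and add the results. This gives $\psi(\nu^{a'})\ge|\nu^{a'}|/Q>\tau|\nu^{a'}|$, a contradiction.

Put $h_b=\sum_{a\in F^W,\,a\ne z_W}\gamma^b[a]$. The block constraints give $\sum_bh_b\le K_j(1-\beta)$, and we have $x_b''\ge f_b(\nu)-h_b$. Lemma 1.3 thus provides a set $X$ with $|X|\le2K_j/(\theta p_j)$ and

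$$x_b''\ge(1-2\theta)(1-\beta)p_j\qquad\text{for }b\notin X. \tag{12}$$

For $\sigma'\in E$, let $Y_{\sigma'}=H_{j+1,\sigma'}(z)\cap X$. By (7) and (8), the average size of $Y_{\sigma'}$ is

$$p_{j+1}|X|\le4K_j/\theta=\theta K_{j+1}.$$

By Markov's inequality, at least a fraction $1-\theta$ of the shifts have $|Y_{\sigma'}|\le K_{j+1}$. For each of them, give $\mathbf v(j+1,\sigma',Y_{\sigma'})$ the weight $(1-\beta)/|E|$. Let $\mathbf u''$ be the weighted sum of these points.

By (10), $\mathbf u''$ vanishes at levels $0,\dots,j$. It also has $u_b''=0$ for $b\in X$. For $b\notin X$, (7), (8) and (12) give

$$u_b''\le(1-\beta)p_{j+1}\le\frac{1+\theta}{1-2\theta}\,x_b''.$$

*Step 4: normalizing.* The total weight assigned is at least $\beta-\theta+(1-\beta)(1-\theta)\ge1-2\theta$. Draw $\mathbf Z$ with probability proportional to weight. Below level $j$, it vanishes. Above level $j$, we have $\mathbf x^i=\mathbf 1$, so there is nothing to prove. On all other coordinates, Steps 2 and 3 give

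$$\mathrm E\,\mathbf Z\le\frac{1+\theta}{(1-2\theta)^2}\,\mathbf x\le(1+10\theta)\mathbf x\le(1+\epsilon)\mathbf x,$$

where the middle inequality uses $\theta\le1/10$. □

We can now collect the properties of the construction.

**Theorem 1.5** *Given $\Phi$, $q$ and $\epsilon$, one can construct in deterministic time $q^{O(\epsilon^{-2}\log^6m)}$ a pure 0-1 program (1–3), with objective $\sum_{b\in\mathcal B}x_b$, that has the following properties.*

1. *If $\Phi$ has exactly one satisfying assignment, then $P$ is $(1+\epsilon)$-tight, and the integer optimum is at most $B/q$.*
2. *From any rational point of $P$ with fewer than $B/2$ nonzero entries $x_b$, a satisfying assignment of $\Phi$ can be computed in time polynomial in the sizes of the program and the point.*

*Proof* Tightness follows from Proposition 1.4. By (7) and (8), the point $\mathbf v(0,\sigma,\emptyset)$ costs $p_0B\le B/q$.

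For the second property, recover the blocks from (9) and choose one of positive mass. Its output is nonzero at fewer than $B/2$ indices. It cannot be the block at level $L$, whose output vanishes at no more than $K_L<B/2$ indices.

So the block lies at some level $j<L$. If its system $\mu$ were diffuse, Lemma 1.3 with $h_b=|\gamma^b|$ would show that its output vanishes at no more than

$$\frac{2K_j}{\theta p_j}\le\frac{8qK_j}{\theta}\le2q\theta K_L<\frac B2$$

indices. Hence some $\mu^a$ with $|a|<N$ is decisive. We find it by enumeration, and Lemma 1.1 shows that its rounding is a certificate.

It remains to bound the size. We have $L=O(\epsilon^{-1}\log q)$ and $N=O(d^2\epsilon^{-2}\log q)$. With $\ell=d\log(d+1)$, we also have $\log|V|=O(\ell)$, $\log B=O(N\ell)$ and $r=O(Nd\ell)$. The numbers of variables and constraints are polynomial in $L$, $B$ and $(1+|V||F|)^{r}$. They are therefore $\exp(O(Nd\ell^2))=q^{O(\epsilon^{-2}d^6)}$. Solving (9) takes $L$ substitutions and produces coefficients whose lengths obey the same bound. □

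## 2 Consequences for rounding heuristics

### 2.1 What diving can guarantee

Tightness does give a heuristic something to work with. The following observation is essentially the feasibility argument of Carr et al. (2023).

**Proposition 2.1** *If $P$ is $g$-tight for some finite $g$, then $n$ linear programs suffice to find a feasible solution costing at most $n$ times the optimum.*

*Proof* Examine the variables in nonincreasing order of cost, fixing each to zero if the relaxation remains feasible. Each test amounts to minimizing a sum of variables over $P$. Let $R$ be the set of variables left unfixed.

The objective $\sum_{i\notin R}x_i$ has LP optimum zero, so by (4) some feasible solution is supported in $R$. It equals one throughout $R$, since otherwise another variable would have been fixed. Thus the incidence vector of $R$ is feasible.

If $R$ is nonempty, let $i$ be its first member in the order of examination. Every feasible solution has a one at $i$ or at an earlier variable. The optimum is therefore at least $c_i$, while $R$ costs at most $nc_i$. □

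### 2.2 General heuristics

We say that a heuristic *guarantees the factor $\alpha$* on a class of problems if, on each of them, it returns a feasible solution costing at most $\alpha$ times the optimum with probability at least $1/2$. A running time is *quasi-polynomial* if it is $2^{(\log m)^{O(1)}}$ on inputs of length $m$.

We use the theorem of Valiant and Vazirani (1986). It provides a randomized polynomial-time map between 3-CNF formulas that preserves unsatisfiability. The map sends a satisfiable formula of size $m$ to one with exactly one satisfying assignment with probability $\Omega(1/m)$.

**Theorem 2.2** *Fix $\epsilon,\delta\in(0,1)$. Suppose a polynomial-time heuristic guarantees the factor $2^{(\log M)^{1-\delta}}$ on all $(1+\epsilon)$-tight problems (1–3), where $M$ is the encoding length. Then every problem in $\mathcal{NP}$ has a randomized quasi-polynomial-time algorithm. The conclusion holds even if the guarantee is required only for objectives with 0-1 coefficients.*

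*Proof* We may decrease $\epsilon$ to make it rational. Choose an integer $k$ with $(k+6)(1-\delta)<k$. Given a formula, apply the Valiant–Vazirani map, and call the result $\Phi$ and its size $m$. Apply Theorem 1.5 with $\log q=\lceil\log m\rceil^k$. Then $\log M=O(\log^{k+6}m)$, so

$$2^{(\log M)^{1-\delta}}<q/2$$

for all large $m$.

Run the heuristic for its allotted time, and accept if it returns a feasible solution of cost below $B/2$. By the second property in Theorem 1.5, we never accept an unsatisfiable formula. If $\Phi$ has exactly one satisfying assignment, the first property shows that we accept with probability at least $1/2$. Polynomially many repetitions decide satisfiability with one-sided error in quasi-polynomial time. □

**Remark 2.3** The proof makes no assumption about how the heuristic works. It covers any combination of pivoting, probing, cutting, diving and restarts with random merit functions, provided the total work is polynomial, or even quasi-polynomial.

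**Remark 2.4** The difficulty does not come from having to take tightness on trust. Primality is decidable in polynomial time (Agrawal et al. 2004). The sorted list of prime factors of an integer, in a fixed padded format, can therefore be encoded by the unique satisfying assignment of a formula of polynomial size. Theorem 1.5 then gives an explicit family of programs, *every* member of which is $(1+\epsilon)$-tight. Rounding this family within the factor of Theorem 2.2 would factor integers in quasi-polynomial time.

### 2.3 Problems that remain tight during a dive

Eckstein and Nediak (2007) dive by fixing blocks of variables to zero or one, and observe that the resulting subproblem is usually infeasible. One might hope that rounding becomes easy if every LP-feasible subproblem is again tight, since a dive then never reaches a dead end. For mixed programs, this hope also fails.

**Corollary 2.5** *Theorem 2.2 also holds for mixed 0-1 programs with costs on the binary variables only and with the following property. Every LP-feasible subproblem obtained by fixing binary variables satisfies (4), with $g=1+\epsilon$, for all nonnegative objectives in the binary variables.*

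*Proof* Take $P$ from Theorem 1.5. Use binary variables $\mathbf x$ and continuous variables $\mathbf w$, with constraints $\mathbf w\in P$ and $\mathbf w\le\mathbf x$, and keep the objective $\sum_bx_b$.

Suppose $\Phi$ has exactly one satisfying assignment. The optimum is still at most $B/q$. Let $(\mathbf x,\mathbf w)$ be LP-feasible after fixing the variables in $J_0$ to zero and those in $J_1$ to one. Proposition 1.4 gives a random 0-1 point $\mathbf Z\in P$ with $\mathrm E\,\mathbf Z\le(1+\epsilon)\mathbf w$, and $\mathbf Z$ necessarily vanishes on $J_0$. Raise its entries in $J_1$ to one, and call the result $\mathbf Z'$. The pair $(\mathbf Z',\mathbf Z)$ is feasible for the subproblem, and $\mathrm E\,\mathbf Z'\le(1+\epsilon)\mathbf x$.

For any $\Phi$, a feasible solution of cost below $B/2$ has fewer than $B/2$ nonzero entries $w_b$. It therefore yields a satisfying assignment, and the proof of Theorem 2.2 applies unchanged. □

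**Remark 2.6** Our instances need constraint coefficients of both signs. Pure problems with $\mathbf A\ge0$ can be approximated within a factor logarithmic in the number of rows (Kolliopoulos and Young 2005). We do not know whether tightness permits a constant factor in that case. Nor do we know whether the hypothesis of Theorem 2.2 can be refuted assuming only $\mathcal P\ne\mathcal{NP}$.

## 3 Heuristics that use only an LP solver

We now restrict the heuristic's view of the problem, and obtain an unconditional bound. The heuristic may submit any linear objective to an oracle, which returns an optimal point of $P$. Computation between calls is unlimited.

Our polytopes will have vertices whose coordinates are multiples of $n^{-2}$. Polynomially many calls therefore suffice to separate over $P$, or to optimize over it with added fixings and cuts of polynomial size; see Grötschel et al. (1988). They will also be *upward closed*, meaning that $\mathbf x\in P$ and $\mathbf x\le\mathbf x'\le\mathbf 1$ imply $\mathbf x'\in P$.

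**Theorem 3.1** *Fix $\epsilon\in(0,1]$. There is a constant $\gamma>0$ such that the following holds for all large $n$ and all $k$ with $\ln^5n\le k\le n$. For every randomized heuristic making at most $e^{\gamma k/\ln n}$ calls, there are an upward closed $(1+\epsilon)$-tight polytope $P\subseteq[0,1]^n$ and an oracle for it with these properties:*

1. *Some feasible solution has at most $2k$ ones.*
2. *The heuristic returns a feasible solution with fewer than $n/8$ ones with probability at most $e^{-\gamma k/\ln n}$.*

Taking $k=\ln^5n$ shows that Proposition 2.1 is optimal in this model up to a factor $O(\log^5n)$. The rest of the section proves the theorem. Notation is local to this section, and $n$ is large in terms of $\epsilon$.

### 3.1 The random instance

Let $\theta=\epsilon/3$ and $\omega_j=(1+\theta)^jk/n$, and let $L$ be the last index with $\omega_L\le1$. Then $L+1\le3\theta^{-1}\ln n$. For $j=0,\dots,L$, put

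$$p_j=\frac{\omega_j}{1+\omega_j},\qquad\Delta=\frac1{18(L+1)},\qquad\kappa_j=(j+1)\Delta\omega_jn,\qquad\tau=\frac{\Delta k}4 .$$

Note that $\kappa_j\le\omega_jn/18$ and $\tau\ge\theta k/(216\ln n)$.

Write $D(x\|p)=x\ln\frac xp+(1-x)\ln\frac{1-x}{1-p}$, and $D(\mathbf x\|p)=\sum_iD(x_i\|p)$. Let $G_j$ be the set of points $\mathbf x\in[0,1]^n$ whose coordinates are multiples of $n^{-2}$ and which satisfy $D(\mathbf x\|p_j)\le\kappa_j$. Let $H$ be the set of 0-1 vectors with at least $n/8$ ones. The *visible* polytope $P_0$ is the upward closure, within the cube, of the convex hull of $H\cup G_0\cup\dots\cup G_L$.

A zero coordinate contributes $\ln(1+\omega_j)\ge\omega_j/2$ to $D(\mathbf x\|p_j)$, so a point of $G_j$ has at most $n/9$ zeros. Every point of $P_0$ therefore has at least $n/8$ nonzero coordinates. Moreover, $p_L\ge1/3$. By convexity and Pinsker's inequality, the average coordinate of a point of $G_L$ is at least $1/6$, so $G_L\subseteq\operatorname{conv}H$.

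Let $\pi_j$ be the law of a 0-1 vector whose entries are independent with mean $p_j$. At each level $j$, draw $m_j=\lfloor e^{\kappa_j-1-\tau}\rfloor$ independent *hidden* vectors from $\pi_j$. Let $P$ be the upward closure of the convex hull of $P_0$ and all the hidden vectors. By Chebyshev's inequality, the first hidden vector at level 0 has at most $2k$ ones with probability $1-o(1)$.

### 3.2 Tightness

**Lemma 3.2** *With probability $1-o(1)$, the polytope $P$ is $(1+\epsilon)$-tight.*

*Proof* Since $G_L\subseteq\operatorname{conv}H$ and $(1+\theta)^2\le1+\epsilon$, it suffices to prove the following. With probability $1-o(1)$, for all $j<L$, $\mathbf x\in G_j$ and $\mathbf c\ge\mathbf 0$, the set

$$A=\{\mathbf z\in\{0,1\}^n:\mathbf c^\top\mathbf z\le(1+\theta)^2\mathbf c^\top\mathbf x\}$$

contains a hidden vector. Write $\omega=\omega_{j+1}$ and $p=p_{j+1}$. Define $x_i'=(1+\theta)x_i/(1+\theta x_i)$, which multiplies the odds of $x_i$ by $1+\theta$.

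Let $\phi(s)=\ln(1+e^s)$. Then

$$D(\phi'(s)\,\|\,\phi'(s_0))=\int_{s_0}^s(u-s_0)\phi''(u)\,du,\qquad\phi''(u+\ln(1+\theta))\le(1+\theta)\phi''(u).$$

Together with continuity at $x_i\in\{0,1\}$, these facts give

$$D(\mathbf x'\|p)\le(1+\theta)D(\mathbf x\|p_j)\le(j+1)\Delta\omega n. \tag{13}$$

For $y\ge3\omega$, we have $D(y\|p)\ge y\ln(y/p)-y+p\ge\omega/2$. Convexity and (13) therefore imply $\sum_ix_i'\le3\omega n$.

Let $\mathbf Z$ have independent 0-1 entries with means $x_i'$. Markov's inequality gives $\Pr[\mathbf Z\in A]\ge\theta/(1+\theta)\ge\theta/2$. The logarithm of the likelihood ratio of this law to $\pi_{j+1}$, evaluated at $\mathbf Z$, has mean $D(\mathbf x'\|p)$. Its variance is

$$\sum_{i:\,0<x_i<1}x_i'(1-x_i')\Big(\ln\frac{x_i}{1-x_i}-\ln\omega_j\Big)^2\le27\,\omega n\ln^2n .$$

By Chebyshev's inequality, it exceeds its mean by more than $s=(108\,\omega n/\theta)^{1/2}\ln n$ with probability at most $\theta/4$. Hence

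$$\pi_{j+1}(A)\ge\frac\theta4\exp\big(-(j+1)\Delta\omega n-s\big).$$

Since $\omega n\ge\ln^5n$ and $1/\Delta=O(\ln n)$, we have $s\le\Delta\omega n/4$. Also $\tau\le\Delta\omega n/4$. It follows that

$$m_{j+1}\pi_{j+1}(A)\ge\frac\theta4e^{2\tau-2}\ge2n^2 .$$

Thus $A$ contains no hidden vector with probability at most $e^{-2n^2}$. Halfspaces cut out at most $2^{n^2}$ distinct subsets of $\{0,1\}^n$ (Cover 1965). A union bound over these subsets and over $j$ completes the proof. □

### 3.3 Counting oracle calls

Call an objective $\mathbf c\ge\mathbf 0$ *revealing* if its minimum over $P$ is smaller than its minimum over $P_0$.

**Lemma 3.3** *A fixed objective $\mathbf c\ge\mathbf 0$ is revealing with probability at most $(L+1)e^{-\tau}$.*

*Proof* Let $A$ be the set of 0-1 vectors costing less than the minimum over $P_0$. Suppose that $\pi_j(A)\ge e^{1-\kappa_j}$, and let $\mathbf x$ be the mean of $\pi_j$ conditioned on $A$. Relative entropy with respect to a product measure is at least the sum of the relative entropies of the marginals; see for example Csiszár (1984). Hence

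$$D(\mathbf x\|p_j)\le-\ln\pi_j(A)\le\kappa_j-1.$$

Round each coordinate of $\mathbf x$ down to a multiple of $n^{-2}$. Let $h$ denote binary entropy in natural units. Since $p_j\le1/2$, the function $D(x\|p_j)+h(x)$ is nondecreasing in $x$. The rounding therefore raises $D(\mathbf x\|p_j)$ by at most $n\,h(n^{-2})\le1$. We obtain a point of $G_j$ that costs less than the minimum over $P_0$, a contradiction.

Thus $m_j\pi_j(A)\le e^{-\tau}$ for each $j$. Summing over $j$ proves the lemma. □

*Proof of Theorem 3.1* Both polytopes are upward closed, so their optimal values for a query differ only if the positive part of the query is revealing. Fix an oracle for $P_0$. Let the oracle for $P$ give the same answer whenever that answer is optimal over $P$.

Fix the heuristic's random bits, and run it against $P_0$. This determines at most $C=e^{\gamma k/\ln n}$ queries and an output $\mathbf z$, all independent of the hidden vectors. Unless the positive part of one of these queries is revealing, the run against $P$ is identical. If $\mathbf z$ is a 0-1 point of $P$ with fewer than $n/8$ ones, then the objective $\mathbf 1-\mathbf z$ is revealing: its minimum is zero over $P$ and positive over $P_0$. By Lemma 3.3, the heuristic succeeds with probability at most $(C+1)(L+1)e^{-\tau}$.

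With probability at least $1/2$, the polytope $P$ is $(1+\epsilon)$-tight and has a feasible solution with at most $2k$ ones. For some such $P$, the success probability is therefore at most $2(C+1)(L+1)e^{-\tau}$. Taking $\gamma=\theta/700$ gives $\tau\ge3\gamma k/\ln n$, and this bound is then at most $e^{-\gamma k/\ln n}$ for large $n$. □
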